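# Solving Problems of Bounded Sketch Width in Time Nearly Additive in the Branching Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-formed policy sketch of width $k$ over linear features $\Phi$ lets the $\mathrm{SIW_R}$ algorithm solve a planning problem in $O(bN^{|\Phi|+2k-1})$ time, where $N$ is the number of atoms, $b$ bounds the branching factor, and actions flip a bounded number of atoms. In the same cost model and for every $k\ge2$, we reduce this to $O(N^d(bN^k+N^{2k-1}\log b))$ without increasing the space bound. Here $d\le|\Phi|$ is a degree that is computed from the sketch rules. The main ingredient is a deterministic implementation of $\mathrm{IW}(k)$ that prunes exactly the same states as the standard one but shares the work of the novelty tests. The first term of the bound is necessary for deterministic planners that use a simulator. The exponent of the second is optimal for combinatorial planners under the combinatorial clique hypothesis. Finally, if $k\ge3$ and the subproblems have plans of length $O(N^{\lfloor k/2\rfloor})$, a variant based on fast matrix multiplication runs in $O(bN^{d+1.686k})$ time.

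## 1 Introduction

Width-based planners split a problem into subproblems and solve each one by a search that discards the states that are not novel (Lipovetzky and Geffner 2012). **Policy sketches** describe such decompositions for a whole domain by means of rules over state features (Bonet and Geffner 2021). Drexler, Seipp, and Geffner (2021; 2024) gave sketches of small width for benchmark domains on which plain goal serialization fails. Their runtime guarantees rest on one general theorem, which they take from Bonet and Geffner. In its 2021 form, it says that a well-formed sketch of width $k$ over linear features $\Phi$ lets $\mathrm{SIW_R}$ find a plan in

$$O(bN^{|\Phi|+2k-1})\text{ time and }O(bN^k+N^{|\Phi|+k})\text{ space.}\tag{1}$$

The time bound is a product of three factors: $N^{|\Phi|}$ subproblems, $bN^k$ generated states per subproblem, and $N^{k-1}$ steps per novelty test. Boolean features contribute only a constant, so $|\Phi|$ can be replaced by the number $\ell$ of numerical features. To our knowledge, the cost $O(bN^{2k-1})$ of a single search has not been improved (Bonet and Geffner 2024; Kaczmarczyk and Schierreich 2026).

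In this work, we show that the last two factors need not be multiplied. In the cost model behind (1), and for $k\ge2$, the same search can be carried out in $O(bN^k+N^{2k-1}\log b)$ time and $O(bN^k)$ space. For width 2 and $b=\Theta(N)$, the time per subproblem drops from $O(N^4)$ to $O(N^3\log N)$. We also replace $\ell$ by the **degree** $d\le\ell$ of the sketch, adapting an idea from program analysis. We then give lower bounds for both terms, one in a simulator model and one conditional on the hardness of clique detection. For $k\ge3$ and short plans, we lower the exponent $2k-1$ itself by algebraic means.

We start with the background on width and sketches and then state and prove the main theorem. The algebraic variant, the lower bounds, and the consequences for the benchmark sketches come next, followed by related work and open questions.

## 2 Planning and Width

A *planning problem* $P$ has $N$ atoms, an initial state $s_0$, a set of goal states, and deterministic actions. We identify a state with its set of true atoms. A *tuple* is a set of atoms. A plan for a tuple is an action sequence that leads from $s_0$ to a state containing it, and a plan is *optimal* if it is shortest.

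**Definition 1 (Width).** A set $\mathcal T$ of reachable tuples is **admissible** for $P$ if

1. some tuple in $\mathcal T$ is true in $s_0$, and
2. every optimal plan for a tuple in $\mathcal T$ that is not an optimal plan for $P$ can be extended by one action into an optimal plan for a tuple in $\mathcal T$.

The problem has **width** at most $k$ if it is solvable in at most one step or has an admissible set whose tuples have at most $k$ atoms.

This is the definition of Bonet and Geffner (2024). The admissible chains used by Drexler, Seipp, and Geffner (2021) are a special case. From now on $k$ is fixed and all tuples have at most $k$ atoms.

The algorithm $\mathrm{IW}(k)$ is a breadth-first search from $s_0$. It **keeps** a generated state if that state contains a tuple that no previously kept state contains, and it prunes the state otherwise. Thus it keeps $O(N^k)$ states. We need the usual completeness argument in a slightly more general form, whose hypothesis is met by the layers of $\mathrm{IW}(k)$.

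**Lemma 2.** *Let $P$ have an admissible set of tuples of size at most $k$. Let $K_0=\{s_0\}$, and let each $K_{i+1}$ be a set of successors of states in $K_i$. Suppose that every tuple true in a successor of a state in $K_i$ is true in some state of $K_0\cup\dots\cup K_{i+1}$. Then some $K_i$ contains a goal state, and the least such $i$ is the optimal plan length.*

*Proof.* Each state in $K_i$ comes with a path of length $i$ from $s_0$. Call $i$ good if one of these paths is an optimal plan for a tuple in the admissible set. Then $0$ is good.

Let $i$ be good, and suppose that its path is not an optimal plan for $P$. The path extends to an optimal plan of length $i+1$ for a tuple $t$ of the set. This tuple is true in a successor of a state in $K_i$ and in no state of $K_0\cup\dots\cup K_i$. So it is true in a state of $K_{i+1}$, and $i+1$ is good. As there are finitely many tuples, one of the paths is eventually an optimal plan for $P$. ∎

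We use the **cost model** behind (1), as spelled out by Bonet and Geffner (2024). Every transition flips at most $c$ atoms for a constant $c\ge1$, and $b\ge2$ is a given bound on the branching factor. A successor is generated in constant time together with the atoms that flip. A state is stored in constant space, and an atom is tested in constant time. We allow $O(N)$ time for a goal test. Hidden constants depend on $k$, $c$, and the sketch. Storing the kept states as bit vectors instead would add $O(N^{k+1})$ space and leave our time bounds unchanged.

## 3 Features and Sketches

A **feature** maps states to Boolean values or to non-negative integers. It is **linear** if it is computable in $O(N)$ time and takes $O(N)$ values in each problem. A valuation $f$ of the features $\Phi$ determines a *Boolean valuation* $\bar f$, which records the Boolean features and which numerical features are zero. The features **separate the goals** of a class $\mathcal Q$ of problems if $\bar f$ determines whether a state is a goal. We then speak of goal valuations.

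A **sketch** $R$ is a set of rules $C\mapsto E$. The conditions in $C$ have the form $p$, $\neg p$, $x=0$, or $x>0$, for Boolean $p$ and numerical $x$. The effects in $E$ have the form $p$, $\neg p$, $p?$, $x{\downarrow}$, $x{\uparrow}$, or $x?$. A pair $(f,f')$ **satisfies** the rule if $C$ holds in $f$, the effects $p$ and $\neg p$ hold in $f'$, features marked $\downarrow$ or $\uparrow$ strictly decrease or increase, and features absent from $E$ keep their values. A **run** is a sequence of valuations in which each consecutive pair satisfies a rule and only the last valuation may be a goal valuation.

The **sketch graph** has the Boolean valuations as vertices. For every one-step run $(f,f')$, it has an edge from $\bar f$ to $\bar f'$ labeled with the sign of the change in each numerical feature. The graph is finite, and whether a pair satisfies a rule depends only on its two Boolean valuations and these signs.

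A sketch is **well-formed** if its features separate the goals and it is **terminating** (Bonet and Geffner 2021). We use termination only through the following consequence: every nonempty closed walk in the sketch graph decreases some numerical feature that it never increases.

By a *component* we mean a strongly connected component with at least one edge. A numerical feature is *monotone* in a component if some of its edges change the feature and all of these change it in the same direction. For a component $C$, let $C'$ result from deleting all edges that change a feature monotone in $C$.

**Definition 3 (Degree).** A subgraph of the sketch graph has degree $0$ if it has no component. Otherwise its degree is the maximum of $1+\deg(C')$ over its components $C$. The **degree** of the sketch is the degree of its sketch graph.

For a terminating sketch, each component in this recursion has a monotone feature, since one closed walk covers all its edges. That feature does not change in $C'$. Hence the degree is well defined and at most $\ell$.

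## 4 Serialized Iterated Width with Sketches

For a rule $r$ and a state $s$, the **subgoal states** $G_r(s)$ are the states $s'$ such that the valuations of $s$ and $s'$ satisfy $r$. The subproblem $P[s]$ starts in $s$, and its goal states are those of $P$ together with all sets $G_r(s)$. The initial state of $P$ is **$R$-reachable**, and if $s$ is $R$-reachable, then so are the states of each $G_r(s)$ that are closest to $s$.

**Definition 4 (Sketch width).** The sketch $R$ has width at most $k$ over $\mathcal Q$ if $P[s]$ has width at most $k$ for every $P\in\mathcal Q$ and every $R$-reachable state $s$ of $P$.

The $\mathrm{SIW_R}$ algorithm repeatedly moves from its current state $s$ to a closest goal state of $P[s]$, until it reaches a goal of $P$. To find this state, we first test the successors of $s$. If none qualifies, we run $\mathrm{IW}(k)$ and test the states that it keeps. Our main result is the following.

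**Theorem 5.** *Let $k\ge2$, and let $R$ be a well-formed sketch with linear features, degree $d$, and width at most $k$ over $\mathcal Q$. In the cost model of Section 2, $\mathrm{SIW_R}$ has a deterministic implementation that solves every $P\in\mathcal Q$ in*

$$O\big(N^{d}\,(bN^k+N^{2k-1}\log b)\big)$$

*time and $O(bN^k)$ space, plus $O(N^{d+k})$ space for the plan.*

Neither bound is ever worse than its counterpart in (1). The time is smaller by a factor of order $N^{|\Phi|-d}\min\{b/\log b,\,N^{k-1}\}$.

## 5 Bounding the Cost of Serialized Search

We first bound the number of subproblems and then the cost of each one.

### 5.1 Counting Subproblems

**Lemma 6.** *Let $R$ be a terminating sketch of degree $d$. Every run in which each numerical feature takes at most $n$ values has $O(n^d)$ steps. If $d\ge1$, there are runs with at least $n^d$ steps and feature values $O(n)$.*

*Proof.* We prove the upper bound for runs inside any subgraph, by induction on its degree $d$. A run takes $O(1)$ steps outside components and never returns to a component that it has left. This settles $d=0$.

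While the run stays in a component $C$, the features monotone in $C$ change at most $\ell n$ times in total. Between these changes the run lies in $C'$, which has degree at most $d-1$. So it takes $O(n\cdot n^{d-1})$ steps in $C$. The long runs are constructed in Appendix A.1. ∎

### 5.2 Testing Novelty by Counting

Let $U$ be the current set of **unseen** tuples, those contained in no kept state. For a nonempty tuple $A$ and a set of atoms $X$, define

$$u_A(X)=\big|\{t\in U: A\subseteq t,\ t\setminus A\subseteq X\}\big|.$$

We write $\triangle$ for symmetric difference and $[\cdot]$ for the 0/1 value of a condition. If $|A|=k$ or $X=\emptyset$, then $u_A(X)=[A\in U]$.

**Lemma 7.** *If $s$ is a kept state, the number of unseen tuples in a successor $s'$ of $s$ is*

$$\sum_{A\subseteq s\triangle s',\ 1\le|A|\le k}(-1)^{|A\cap s|}\,u_A(s).$$

*Proof.* Let $e_p=[p\in s']-[p\in s]$. For every tuple $t$,

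$$[t\subseteq s']=\prod_{p\in t}\big([p\in s]+e_p\big)=\sum_{A\subseteq t}[t\setminus A\subseteq s]\prod_{p\in A}e_p .$$

The last product is $(-1)^{|A\cap s|}$ if $A\subseteq s\triangle s'$, and zero otherwise. Now sum over $t\in U$. The term for $A=\emptyset$ counts the unseen tuples in $s$, and there are none. ∎

A novelty test thus needs at most $2^c$ values $u_A(s)$. The only nontrivial ones have $1\le|A|\le k-1$, and we call such sets $A$ **keys**.

These values change little between nearby states. A tuple $t$ contributes to $u_A(X)-u_A(Y)$ only if $A\subseteq t$ and $t\setminus A$ meets $X\triangle Y$. Given the list $X\triangle Y$, we can enumerate these tuples and count each one at the least atom of $(t\setminus A)\cap(X\triangle Y)$. So for a key $A$,

$$u_A(X)-u_A(Y)\text{ is computable in }O\big(1+|X\triangle Y|\,N^{k-1-|A|}\big)\text{ time.}\tag{2}$$

### 5.3 Anchors

Maintaining $u_A(s)$ for every kept state would be too costly, since a tuple that leaves $U$ can affect many states. We maintain *differences* between selected states instead, as a tuple affects a difference only if it contains an atom on which the two states disagree.

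The kept states form a growing search tree, and we let $M$ be its final size. Let $J=\lceil\log_2N\rceil$, and let $j_0$ be the least $j\ge0$ with $b2^j\ge N$. The **levels** are $j_0,\dots,J$. There are at most $\log_2b+2$ of them.

An **anchor** is a pair $\alpha=(w,j)$ of a kept state and a level, and we put $X_\alpha=w$. Each anchor has a parent $\alpha^+$ on the next level. On level $J$, the parent is a dummy $\bot$ with $X_\bot=\emptyset$. Let $\Delta_\alpha=X_\alpha\triangle X_{\alpha^+}$.

Anchors are created by the following procedure, in which distances refer to the search tree and a state counts as its own ancestor.

**Anchor$(v,j)$:**

1. If $j>J$, return $\bot$.
2. If some ancestor $w$ of $v$ at distance at most $2(2^j-1)$ has an anchor $(w,j)$, return that anchor.
3. Otherwise, let $w$ be the ancestor of $v$ at distance $2^j-1$, or the root if there is none. Create the anchor $(w,j)$ with parent Anchor$(w,j+1)$, and return it.

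Before expanding a state $s$, we call Anchor$(s,j_0)$. The returned anchor and its successive parents form the **chain** $\alpha_{j_0},\dots,\alpha_J$ of $s$.

**Lemma 8.** *The anchors have the following properties.*

*(a) The chain of $s$ satisfies $|s\triangle X_{\alpha_j}|\le4c(2^j-1)$ on every level $j$.*

*(b) Level $j$ has at most $1+M/2^j$ anchors.*

*(c) $\sum_\alpha(1+|\Delta_\alpha|)=O(N+M\log b)$.*

*(d) All calls, including the computation of the lists $\Delta_\alpha$, take $O(N(M+\log b))$ time.*

*Proof.* (a) The distance from $s$ to $X_{\alpha_j}$ is at most $\sum_{i=0}^j2(2^i-1)\le4(2^j-1)$, and each step flips at most $c$ atoms.

(b) At most one anchor of level $j$ sits at the root. Each other one is created by a call Anchor$(v,j)$ with $w$ at distance exactly $2^j-1$ from $v$. Charge it to the $2^j$ states on the path from $w$ to $v$. Suppose that the path of a later call Anchor$(v',j)$ meets this path. Then $w$ is an ancestor of $v'$ at distance at most $2(2^j-1)$, so the later call would have returned in step 2. Hence the charged paths are disjoint.

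(c) An anchor of level $j<J$ is at distance at most $2(2^{j+1}-1)$ from its parent, so $|\Delta_\alpha|\le4c2^j$. On level $J$ we have $|\Delta_\alpha|\le N\le2^J$. By (b), level $j$ contributes $O(2^j+M)$, and we sum over the levels.

(d) There is one call per expansion and one per created anchor, which makes $O(M+\log b)$ calls by (b). Each kept state holds one pointer per level. A call inspects $O(N)$ ancestors and compares at most one pair of states, so it takes $O(N)$ time. ∎

### 5.4 The Cost of a Search

**Theorem 9.** *Let $k\ge2$. In the cost model of Section 2, $\mathrm{IW}(k)$ has a deterministic implementation that keeps the same states in the same order as the standard one. If it keeps $M$ states, it takes $O(N^k+M(b+N^{k-1}\log b))$ time and $O(N^k+b(N+M))$ space. In particular, it takes $O(bN^k+N^{2k-1}\log b)$ time and $O(bN^k)$ space.*

*Proof.* We store $U$ in an array, initialized from the root in $O(N^k)$ time. An anchor $\alpha$ of level $j$ **stores** the keys $A$ with

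$$N^{|A|}\le b2^j.$$

For each stored key it holds a counter with the value $\delta(\alpha,A)=u_A(X_\alpha)-u_A(X_{\alpha^+})$. The counters for keys of size $a$ occupy an array of length $N^a$. For each atom $p$, we also keep a list of the anchors $\alpha$ with $p\in\Delta_\alpha$.

*Maintaining the counters.* Only tuples that meet $\Delta_\alpha$ contribute to the counters of $\alpha$. Each contributes to at most $2^k$ of them, by amounts computable in constant time.

When $\alpha$ is created, we clear its arrays in $O(N^{k-1})$ time. We then enumerate the pairs $(p,t)$ with $p\in t\cap\Delta_\alpha$ and add the contributions of the unseen tuples $t$. When a tuple $t$ leaves $U$, we scan the list of each atom $p\in t$ and subtract the contributions of $t$ from the anchors found there. In both cases we act only if $p$ is the least atom of $t\cap\Delta_\alpha$, which avoids double counting.

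A tuple leaves $U$ at most once. So each triple $(\alpha,p,t)$ with $p\in t\cap\Delta_\alpha$ is handled at most twice during the whole search. By Lemma 8(c), the total time is

$$O\Big(N^{k-1}\sum_\alpha(1+|\Delta_\alpha|)\Big)=O(N^k+MN^{k-1}\log b).$$

The tuples that leave $U$ when a successor is kept all contain an added atom, so finding them takes $O(N^{k-1})$ time per kept state.

*Preparing an expansion.* Let $s$ be the state being expanded, with chain $\alpha_{j_0},\dots,\alpha_J$. We compute all lists $s\triangle X_{\alpha_j}$ in $O(N\log b)$ time. For a key $A$ stored on some level, let $j(A)$ be the lowest such level. The key is also stored on all higher levels, so the counters telescope:

$$u_A\big(X_{\alpha_{j(A)}}\big)=[A\in U]+\sum_{j=j(A)}^{J}\delta(\alpha_j,A).\tag{3}$$

We tabulate (3) for all stored keys when the expansion starts, and again after each kept successor has been processed. The table is therefore current at every novelty test. It is built at most $2M$ times, each in $O(N^{k-1}\log b)$ time.

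*Testing a successor.* We claim that each value $u_A(s)$ in Lemma 7 can be computed in $O(1+N^{k-1}/b)$ time. Let $a=|A|$. There are four cases.

- If $a=k$, we look up $A$ in $U$.
- If $A$ is a key stored on no level, then $N^a>b2^J\ge bN$. We inspect all tuples containing $A$, in $O(N^{k-a})=O(N^{k-1}/b)$ time.
- If $j(A)=0$, then $X_{\alpha_0}=s$ by Lemma 8(a), and the value is in the table.
- If $j=j(A)>0$, then $b2^{j-1}<N^a$. This follows from the minimality of $j(A)$ when $j>j_0$, and from the minimality of $j_0$ when $j=j_0$. We read $u_A(X_{\alpha_j})$ from the table and correct it using (2). By Lemma 8(a), this takes $O(1+2^jN^{k-1-a})=O(1+N^{k-1}/b)$ time.

The at most $b$ successors of $s$ are thus tested exactly in $O(b+N^{k-1})$ total time. Since $k\ge2$, the calls of Lemma 8(d), the lists $s\triangle X_{\alpha_j}$, and the goal tests on kept states also fit within the stated time.

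*Space.* Fix a key size $a$ that is stored from level $i$ upward, so that $N^a\le b2^i$. By Lemma 8(b), its counters occupy at most

$$\sum_{j=i}^J\Big(1+\frac M{2^j}\Big)N^a\le\sum_{j=i}^Jb2^j+2bM=O(b(N+M))$$

cells, and there are $k-1$ key sizes. The tree, the anchors, and the lists take $O((N+M)\log b)$ space. The table and $U$ take $O(N^k)$ space. ∎

*Proof of Theorem 5.* Let the current state $s$ be $R$-reachable and not a goal. Termination excludes $s\in G_r(s)$, and $P[s]$ has width at most $k$. If no successor of $s$ solves $P[s]$, Lemma 2 shows that $\mathrm{IW}(k)$ keeps a closest goal state of $P[s]$. In either case, the state found is a goal of $P$ or a closest state of some $G_r(s)$, and hence $R$-reachable.

The valuations of the states in which the searches start form a run. By Lemma 6, there are $O(N^d)$ searches, so the algorithm ends in a goal state. Each search obeys Theorem 9 and returns $O(N^k)$ actions. Evaluating the features on the successors of $s$ and on the kept states adds $O(bN+N^{k+1})$ time, which is within the bound for $k\ge2$. The working space is reused between searches. ∎

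For $k=1$, novelty tests already take constant time. The same argument with the standard $\mathrm{IW}(1)$ gives $O(N^d(bN+N^2))$ time, where the term $N^2$ pays for evaluating the features.

## 6 Short Plans and Matrix Multiplication

Lemma 2 does not prescribe which state is kept for a new tuple, so a whole layer can be processed at once. Fix $\omega\in(2,3)$ such that $m\times m$ matrices with small integer entries can be multiplied in $O(m^\omega)$ time. One can take $\omega=2.372$ (Alman et al. 2025). We write $\tilde O$ to hide polylogarithmic factors.

We use a theorem of Alon and Naor (1996). Given $m\times m$ Boolean matrices $Y$ and $Z$, one can compute their Boolean product deterministically in $\tilde O(m^\omega)$ time, together with a **witness** for each nonzero entry $(i,j)$. A witness is an index $q$ with $Y_{iq}=Z_{qj}=1$.

**Theorem 10.** *Under the assumptions of Theorem 5, let $k\ge3$ and $h=\lfloor(k-1)/2\rfloor$. A deterministic variant of $\mathrm{SIW_R}$ solves every $P\in\mathcal Q$ in time*

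$$\tilde O\Big(bN^{d+2k-1}\big(N^{-h}+L/N^{d+k-1}\big)^{3-\omega}\Big),$$

*where $L$ is the length of the plan returned. If each subproblem has a plan of length $O(N^{\lfloor k/2\rfloor})$, the time is $\tilde O(bN^{d+2k-1-(3-\omega)h})$.*

*Proof.* We replace $\mathrm{IW}(k)$ by the following layered search. Given $K_i$, generate all successors. For each atom $p$, let $S_p$ list those generated by a transition that adds $p$.

For each nonempty list $S_p$, form two Boolean matrices. The first has a row for each set $A$ of at most $h$ atoms, a column for each $s'\in S_p$, and entries $[A\subseteq s']$. The second has a row for each $s'\in S_p$, a column for each set $B$ of at most $k-1-h$ atoms, and entries $[B\subseteq s']$. Go through the nonzero entries $(A,B)$ of their product. Whenever $A\cup B\cup\{p\}$ is unmarked, mark it and put the witness of the entry into $K_{i+1}$. Initially, only the tuples of the start state are marked.

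Every marked tuple is true in a kept state. A tuple that is true in a successor either contains an added atom or is true in the parent. By induction on $i$, it is therefore marked once the layer has been processed. So Lemma 2 applies, and the proof of Theorem 5 again gives correctness and $O(N^d)$ searches. Each kept state other than the start state is charged to a newly marked tuple, so a search keeps $O(N^k)$ states.

Consider a list of length $W$, and cut its matrices into square blocks of side $m=\min\{W,N^h\}$. There are $O(N^{k-1}W/m^3)$ block products, of total cost

$$\tilde O(N^{k-1}Wm^{\omega-3})=\tilde O\Big(N^{k-1}\big(WN^{-(3-\omega)h}+W^{\omega-2}\big)\Big).\tag{4}$$

Over all searches, the lengths $W$ sum to $O(G)$, where $G=bN^{d+k}$. One layer is processed per action of the plan, so there are at most $NL$ lists. Since $0<\omega-2<1$, concavity gives

$$\sum W^{\omega-2}=O\big((NL)^{3-\omega}G^{\omega-2}\big)=O\big(G\,(L/N^{d+k-1})^{3-\omega}\big).$$

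Summing (4) yields the first bound. All other work takes $O(N^d(bN^k+N^{k+1}))$ time, which is dominated because $2k-1-h\ge k+1$. For the second bound, the subplans are optimal, so $L=O(N^{d+\lfloor k/2\rfloor})=O(N^{d+k-1-h})$. ∎

With $\omega=2.372$, the second bound is $O(bN^{d+1.686k})$. For $k=3$ it is $\tilde O(bN^{d+4.372})$. The bound of $9/4$ on the matrix multiplication exponent in a recent preprint (OpenAI 2026) would replace $1.686$ by $1.625$.

## 7 Lower Bounds

For $d\ge1$, let $R_d$ be the sketch with numerical features $x_1,\dots,x_d$, a Boolean feature $g$, and the rules

$$r_i=\{x_i>0,\ x_{i+1}=0,\dots,x_d=0\}\mapsto\{x_i{\downarrow},\ x_{i+1}?,\dots,x_d?,\ g?\}$$

for $i=1,\dots,d$. The rules say that counting down is good.

In the problems below, the features are linear, and a state is a goal exactly when all $x_i$ are zero and $g$ holds. The sketch is terminating: if $i$ is the least index of a rule used in a closed walk, the walk decreases $x_i$ and never increases it. Its degree is $d$, because it has $d$ numerical features and a full countdown in base $n$ has $n^d-1$ steps (Lemma 6). The following two theorems are proved in the appendix.

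**Theorem 11.** *Fix $d\ge1$ and $k\ge2$. For all $b,n\ge2$, there is a class of problems with $N=\Theta(n)$ atoms, branching factor $b$, and a bounded number of flips per transition, over which $R_d$ has width at most $k$ and the following holds. Every deterministic planner that learns the effects of actions only from a simulator, one state-action pair per call, needs $\Omega(bN^{d+k})$ calls in the worst case.*

**Theorem 12.** *Fix $d\ge1$ and $k\ge2$. From a graph with $n$ vertices, one can construct in $O(n^{d+k})$ time a ground STRIPS problem with $\Theta(n)$ atoms, actions of constant size, and branching factor $O(n)$. If the graph has a clique of size $d+2k-1$, then the problem is solvable and $R_d$ has width at most $k$ on it. Otherwise the problem is unsolvable.*

Suppose that a planner solves the solvable problems of Theorem 12 in $O(N^{d+2k-1-\varepsilon})$ time, where $0<\varepsilon\le1$. By running it with a time limit and validating its output, we detect cliques of size $q=d+2k-1$ in $O(n^{q-\varepsilon})$ time.

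The **combinatorial clique hypothesis** states that no combinatorial algorithm achieves this (see Jin and Xu 2022, Hypothesis 1.1). As usual, "combinatorial" is an informal restriction that excludes techniques like fast matrix multiplication. The algorithm of Theorem 5 is combinatorial and takes $O(N^{d+2k-1}\log N)$ time on these problems. Under the hypothesis, its exponent is therefore optimal among all combinatorial planners, whether or not they use novelty tests.

## 8 Consequences for Classical Planning Domains

Table 1 lists the seven sketches of Drexler, Seipp, and Geffner (2021). The widths are taken from their theorems, and the degree bounds are derived in Appendix A.4.

| Domain | Width | Features | Numerical features | Degree at most |
|---|---|---|---|---|
| Floortile | 2 | 2 | 1 | 1 |
| TPP | 1 | 2 | 2 | 2 |
| Barman | 2 | 4 | 2 | 2 |
| Grid | 1 | 4 | 2 | 1 |
| Childsnack | 1 | 6 | 2 | 1 |
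| Driverlog | 1 | 6 | 4 | 2 |
| Schedule | 2 | 5 | 4 | 1 |

*Table 1: Parameters of the benchmark sketches.*

Assume linear features and the cost model of Section 2. For Floortile, Barman, and Schedule, bound (1) gives $O(bN^5)$, $O(bN^7)$, and $O(bN^8)$ time. Counting only numerical features gives $O(bN^4)$, $O(bN^5)$, and $O(bN^7)$. Theorem 5 gives $O(bN^3+N^4\log b)$ for Floortile and Schedule, and $O(bN^4+N^5\log b)$ for Barman. For the sketches of width 1, any gain comes from the degree alone, and there is none for TPP.

## 9 Related Work

The $O(bN^{2k-1})$ analysis of $\mathrm{IW}(k)$ tests each successor by enumerating the tuples that contain a flipped atom (Bonet and Geffner 2021; 2024). Junyent, Gómez, and Jonsson (2021) sharpen the count of novel states over multivalued features. Singh et al. (2021) make the tests cheaper by approximating novelty, whereas Theorem 9 keeps them exact. Nguyen (2026) and Kaczmarczyk and Schierreich (2026) show that the width is hard to compute or approximate. Our lower bounds concern finding a plan when a bound on the width is promised.

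The degree is the nesting depth of a variant of the **Sieve** termination test (Srivastava et al. 2011). Exact polynomial exponents for run lengths are known for the closely related **size-change systems** (Colcombet, Daviaud, and Zuleger 2014; Zuleger 2015), and Lemma 6 should be read as an adaptation of that work to sketches. In planning, Drexler et al. (2026) bound the trajectories of terminating indexical policies by a polynomial whose degree grows with the number of numerical features.

The counts $u_A$ are the partial derivatives of a multilinear polynomial. Maintaining such higher-order differences is familiar from **incremental query evaluation** (Koch 2010), and summing differences over geometric scales recalls Fenwick trees (Fenwick 1994). Our contribution is to place these counters in a growing search tree and to choose the stored keys so that time decreases while the space bound is preserved. Splitting tuples into two halves for a matrix product, as in Theorem 10, is standard in algorithms for cliques and dominating sets (Eisenbrand and Grandoni 2004).

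## 10 Conclusions and Future Work

For well-formed sketches with linear features and width at most $k$, where $k\ge2$, we have reduced the time bound of $\mathrm{SIW_R}$ to $O(N^d(bN^k+N^{2k-1}\log b))$ in the standard cost model. The first term is necessary for deterministic planning with simulators, and the exponent of the second is conditionally optimal for combinatorial planners.

We have not determined whether the factor $\log b$ can be removed. Theorem 10 lowers the exponent $2k-1$ only for $k\ge3$ and short plans, and our lower bounds do not rule out algebraic improvements in the other cases. All results are asymptotic, and whether the counters pay off on instances of benchmark size remains to be tested.

## Appendix: Remaining Proofs

### A.1 Long Runs in Lemma 6

Choose a component $C_1$ of the sketch graph and components $C_{i+1}$ of $C_i'$ for $i<d$. Fix a vertex of $C_d$. Let $T_i$ be a closed walk in $C_i$ that starts at this vertex and uses all edges of $C_i$. Define $W_d=T_d$ and $W_i=T_iW_{i+1}^n$, where the power denotes repetition. The walk $W_1^n$ has at least $n^d$ edges. It remains to assign values to each numerical feature $x$ along it.

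First, every stretch of the walk in which $x$ moves in only one direction has $O(n)$ changes of $x$. This is trivial if $x$ never changes. Otherwise, let $i$ be the largest index such that $x$ changes in $C_i$. Then $W_i^n$ has $O(n)$ changes of $x$.

For $j<i$, the feature changes in $C_j'$, so it is not monotone in $C_j$, and $T_j$ moves it in both directions. The whole walk consists of blocks $T_j$ with $j<i$ and blocks $W_i^n$, and no two of the latter are adjacent. A one-directional stretch contains no complete block $T_j$ with $j<i$, which proves the claim.

Next, give $x$ the value $0$ wherever the vertex requires it. At any other position, consider the stretches that start there, go forward or backward, and never increase $x$ in the direction of travel. Give $x$ the value one plus the largest number of changes in such a stretch.

These values are $O(n)$. They agree across an edge that leaves $x$ unchanged. Across an edge that changes $x$, the higher end is positive, and every such stretch from the lower end extends to one from the higher end with one more change. So all labels are respected, and we obtain a run. ∎

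### A.2 Proof of Theorem 11

The state holds a counter with $d+k$ digits in base $n$, with one atom per digit and value. The counter starts at its maximum, and the goal is to reach zero. The features $x_i$ are the first $d$ digits, and $g$ holds when the whole counter is zero.

For each nonzero counter value, one of $b$ actions decrements the counter. The others add an atom *dead*, after which no action applies. The class contains one problem for each choice of the decrementing actions.

In an $R_d$-reachable state, the last $k$ digits are maximal. Take the $n^k$ tuples that describe the successive values of these digits. If the first $d$ digits are not all zero, append the atom for the new value of the next one of them to decrease. Each of these tuples has a unique optimal plan, which consists of decrements, and the last of these plans solves the subproblem optimally. So the tuples form an admissible chain of size $k$.

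In each state, an adversary answers *dead* for the first $b-1$ distinct actions tried. If the planner tries fewer than $b-1$ actions at some nonzero counter value, at least two candidates for the decrementing action remain. Its plan then fails on a problem that is consistent with all answers. Hence it needs at least $(b-1)(n^{d+k}-1)$ calls. ∎

### A.3 Proof of Theorem 12

Let the vertices be $1,\dots,n$, and put $m=n+2k$. The state holds a counter $x_1,\dots,x_d$ with digits in $\{0,\dots,n\}$, and registers $y_1,\dots,y_{k-1},z_1,\dots,z_k$ that are empty or hold a vertex. There is one atom for each value of each digit and register. The other atoms are $g$, $\mathit{mark}(v)$ for each vertex $v$, $\mathit{time}(0),\dots,\mathit{time}(m)$, and $\mathit{idle}(1),\dots,\mathit{idle}(m+1)$.

Initially all digits are $n$, and the only other true atom is $\mathit{time}(0)$. The goal is a zero counter together with $g$.

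A *round* starts at $\mathit{time}(0)$ and follows one of two routes. On the *main route*, each step $\tau\le m$ replaces $\mathit{time}(\tau-1)$ by $\mathit{time}(\tau)$, and the steps act as follows.

1. The first $k-1$ steps put arbitrary vertices into $y_1,\dots,y_{k-1}$.
2. The next $n$ steps treat $v=1,\dots,n$ in turn. The atom $\mathit{mark}(v)$ is made true if $x_1,\dots,x_d,y_1,\dots,y_{k-1},v$ are distinct, pairwise adjacent vertices, and false otherwise.
3. The next $k$ steps put marked vertices into $z_1,\dots,z_k$.
4. Step $m$ requires $z_1,\dots,z_k$ to be distinct and pairwise adjacent. It adds $g$ and empties these registers.
5. Step $m+1$ empties the $y_i$, decrements the counter, and replaces $\mathit{time}(m)$ by $\mathit{time}(0)$.

The *idle route* replaces $\mathit{time}(0)$ by $\mathit{idle}(1)$ and then moves through the idle atoms. At step $m+2$ it decrements the counter and replaces $\mathit{idle}(m+1)$ by $\mathit{time}(0)$. Neither route can decrement a zero counter.

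Each ground action has constant size. Item 2 needs $O(n^{d+k})$ actions, which dominates the total, and the branching factor is at most $n+1$.

Call a counter value *extendable* if its digits are $d$ distinct vertices of a clique of size $d+2k-1$. All marks are overwritten before they are used, so step $m$ can be executed in a round exactly when its counter value is extendable. If there is no such clique, $g$ is never added and the problem is unsolvable.

Now suppose that there is a clique. Let $s$ be the start of a round with a nonzero counter. Its registers are empty, and the conditions of exactly one rule hold in $s$. The closest subgoal states are the ends of the round along the shortest available route. We distinguish two cases.

First, let the counter be extendable by vertices $v_1,\dots,v_{k-1},w_1,\dots,w_k$. Consider the chain $t_0,\dots,t_{m+1}$ that consists of the following tuples, in this order:

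- $\{\mathit{time}(\tau)\}\cup\{y_i=v_i: i\le\min(\tau,k-1)\}$ for $\tau=0,\dots,n+k-1$;
- $\{z_1=w_1,\dots,z_i=w_i,\mathit{mark}(w_{i+1}),\dots,\mathit{mark}(w_k)\}$ for $i=1,\dots,k$;
- $\{\mathit{time}(m)\}$;
- the atom for the new value of the digit that decreases.

Each $t_\tau$ has at most $k$ atoms, one of which cannot be true before step $\tau$. Every plan of length $\tau\le m$ for $t_\tau$ follows the main route and extends by one action to a plan for $t_{\tau+1}$. In particular, such a plan for $t_{n+k-1}$ has chosen the vertices $v_i$ and has therefore marked all $w_i$. So the optimal plans for $t_\tau$ have length exactly $\tau$. Those for $t_{m+1}$ end in a closest subgoal state, and the chain is admissible.

Second, let the counter not be extendable. Then $\mathit{time}(0)$, the idle atoms, and the atom for the new digit value form an admissible chain of size 1.

Finally, the $R_d$-reachable states are starts of rounds, and the countdown passes through every counter value. At an extendable value the main route is the shorter one, so $g$ becomes true and stays true. Hence every $R_d$-reachable state with a zero counter is a goal state. The problem is solvable, and the sketch has width at most $k$. ∎

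### A.4 Degrees of the Benchmark Sketches

We use the rule and feature names of Drexler, Seipp, and Geffner (2021). By Lemma 6, it suffices to bound the runs in which each numerical feature takes $O(n)$ values. Termination implies that only $O(1)$ consecutive steps can leave all numerical features unchanged. For Floortile, TPP, and Barman, we use $d\le\ell$.

**Grid.** Only $r_1$ and $r_2$ change numerical features. Rule $r_1$ decreases the number of locked cells, which never increases. Rule $r_2$ applies only when that number is zero, and it decreases the number of misplaced keys, which can then no longer increase. So runs have $O(n)$ steps.

**Childsnack.** Neither numerical feature ever increases, so runs have $O(n)$ steps.

**Driverlog.** While $p>0$, the rules $r_1$ and $r_2$ apply at most once each between two decrements of $p$. While $p=0$ and $t>0$, the pair $(t,d_t)$ decreases lexicographically. Afterwards, each step decreases $d_g$. So runs have $O(n^2)$ steps.

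**Schedule.** For $i=1,2,3$, rule $r_i$ decreases $p_i$ and requires $p_1,\dots,p_{i-1}$ to be zero. Once these are zero, they stay zero and $p_i$ cannot increase. Rule $r_4$ changes no numerical feature. So runs have $O(n)$ steps. ∎
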